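\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title[Ill-conditioned weighted approximate Fekete points]{Weighted approximate Fekete points:
exponential ill-conditioning for product densities on the square}
\author{Claude}
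\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Christoffel-weighted approximate Fekete points are a greedy design for polynomial least squares.
Guo, Narayan, Yan and Zhou showed that if a design with condition number one exists, then some
branch of the iteration started in that design recovers it. We show that little more can be
guaranteed for general product densities. For every large total degree $n$ and every prescribed
amount of oversampling by enrichment, we construct a smooth positive product density on the square
for which every starting point and every branch give condition number at least $2^{cn}$. Without
oversampling, exponential growth in $n$ is the largest possible. The density depends on the degree
and on the enrichment, but a generic product measure, in the sense of Baire, fails in the same way
for infinitely many degrees. We also give product densities and downward-closed spaces of dimension
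$N$ that admit a design with condition number one, while a branch started in that design has
condition number at least $2^{c\sqrt N}$. In one dimension the same lower bound holds for every run
when the density is uniform on a suitable finite union of intervals and the nodes must lie in that
union.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho$ be a probability density on $\Gamma\subset\R^d$, and let $P$ be an $N$-dimensional space
of polynomials. A standard way to approximate a function from $P$ is to sample it at $M\ge N$ points
and solve a weighted least-squares problem. The stability of this computation is governed by the
condition number of a weighted Vandermonde-like matrix, and hence by the choice of points.

Guo, Narayan, Yan and Zhou \cite{GNYZ} choose the points one at a time. They scale each row of the
matrix to unit length, which amounts to weighting by the Christoffel function, and maximize the
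volume spanned by the rows at each step. The output is called a set of Christoffel-weighted
approximate Fekete points (CFP). To oversample, they run the iteration on an enriched space of
dimension $M$. They prove two theorems. First, if some $N$ points give condition number one and the
iteration starts at one of them, then one way of breaking ties recovers all of them
\cite[Theorem 3.1]{GNYZ}. Second, for any density on $\Gamma=\R$, the iteration reaches condition
number one from all but finitely many starting points \cite[Theorem 3.2]{GNYZ}.

It is natural to ask whether some part of the second theorem survives in two dimensions, perhaps
with a polynomial bound or with the help of oversampling, and whether the first holds, at least
approximately, for every way of breaking ties. We answer these questions in the negative.
\begin{itemize}
\item For total degree $n$ on $[-1,1]^2$, with $n$ large, and for any prescribed enrichment, there is
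a smooth positive product density for which \emph{every} run has condition number at least
$2^{cn}$. The ratio $M/N$ may be arbitrarily large. The example can be made to withstand the
addition of any fixed number of freely chosen points (Theorem \ref{thm:square}).
\item For a fixed rule of enrichment, a generic product probability measure on the square has this
property for infinitely many $n$ (Corollary \ref{cor:generic}).
\item There are product densities on the square and downward-closed spaces that satisfy the
hypothesis of \cite[Theorem 3.1]{GNYZ}, where one branch gives condition number $1$ and another
branch from the same start gives at least $2^{c\sqrt N}$ (Theorem \ref{thm:branch}).
\item In one dimension, if the nodes must lie in the support of the density, then for suitable
supports every run has condition number at least $2^{c\sqrt N}$ (Theorem \ref{thm:line}).
\item Without oversampling, the condition number never exceeds $N^{5/4}e^{2\sqrt N}$
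(Proposition \ref{prop:upper}). In that case the exponents above therefore have the largest
possible order.
\end{itemize}
These are worst-case results. Our densities depend on the polynomial space and are close to atomic
measures, and our constants $c$ are very small. We make no claim about the uniform density on a cube
or the Gaussian density, which are used in the experiments of \cite{GNYZ}.

Section \ref{sec:form} fixes notation and Section \ref{sec:results} states the results. Section
\ref{sec:construction} describes the two ingredients common to all the examples. The proofs are in
the appendices.

\subsection{Historical discussion}
Unweighted approximate Fekete points were developed in \cite{SV,BCLSV}. Both they and CFP are
computed by the column-pivoted QR factorization of Businger and Golub \cite{BG}. Burk, Narayan and
Orr \cite{BNO} use a variant of CFP in which a fixed number of further points, ten in their
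application, is appended to a square design. For the related Leja sequences on real compact sets,
upper bounds on Lebesgue constants are given in \cite{AN}.

Kahan \cite{Kahan} showed that column pivoting can fail to detect an exponentially small singular
value. His idea, that many small correlations can accumulate while the pivots decrease slowly, also
underlies our model in Section \ref{sec:chains}. For matrices with orthonormal rows, Drma\v{c} and
Gugercin \cite{DG} give an upper bound that is exponential in the rank. Whether pivoting always does
much better on such matrices was asked in \cite[Problem 4.3]{Simons}. Chen, Liu, He and Dong
\cite[Theorem 2]{CLHD} showed with a Kahan-type construction that no polynomial bound holds, even
under bounded coherence. This is the closest earlier result that we know.

In \cite{CLHD} the matrix may be chosen freely, and unwanted columns are kept out of the pivot
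sequence by making them short. Neither device is available for CFP. All candidate vectors have length
one, the first choice is arbitrary, and on the square the candidates form a continuum determined by
two sequences of univariate moments. We therefore need an example that does not depend on how ties
are broken, and a way to realize it by polynomials.

Other sampling methods do have guarantees that are independent of the density. Random sampling from
the Christoffel density gives bounded condition number with $O(N\log N)$ points \cite{CM}. With
freely chosen weights, any fixed ratio $M/N>1$ suffices \cite{BSS,CD}. For square submatrices of
matrices with orthonormal rows, a different pivoting rule has polynomial bounds \cite{Damle}.
Theorem \ref{thm:square} shows that CFP with enrichment has no guarantee of this kind.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}
We follow \cite{GNYZ}, but allow $\rho$ to be a product of probability measures, carried by a compact
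product set $\Gamma\subset\R^d$. Let $\psi_\alpha$ be the tensor-product orthonormal polynomials. The
marginals are always assumed to have enough support points for the polynomials in use to exist. For a
downward-closed index set $\Lambda$ of size $N$, put
\[
 K_\Lambda(y)=\sum_{\alpha\in\Lambda}\psi_\alpha(y)^2,\qquad
 \bpsi_\Lambda(y)=K_\Lambda(y)^{-1/2}\,(\psi_\alpha(y))_{\alpha\in\Lambda}.
\]
For a list $A$ of at least $N$ points, $\V(A,\Lambda)$ is the matrix with rows $\bpsi_\Lambda(y)^T$,
$y\in A$. It is written $\V(A,Q(\Lambda))$ in \cite{GNYZ}. Its singular values are
$\sigma_1\ge\dots\ge\sigma_N$, and $\kappa=\sigma_1/\sigma_N$. The rows are unit vectors, so
$\kappa\ge1/\sigma_N$.

We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\one_s$ for the coordinate
vector with label $s$. All direct sums are orthogonal.

\subsection{Greedy designs}
A \emph{run} for $\Lambda$ is a list $A_N=(y_1,\dots,y_N)$ such that $y_1\in\Gamma$ is arbitrary and
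\begin{equation}\label{eq:run}
 y_j\in\argmax_{y\in\Gamma}\ \dist(\bpsi_\Lambda(y),S_{j-1}),\qquad
 v_j=\bpsi_\Lambda(y_j),\quad S_j=\spn\{v_1,\dots,v_j\}.
\end{equation}
This is the determinant maximization of \cite{GNYZ}, since appending a row multiplies the volume by
its distance from the span of the earlier rows. A \emph{branch} is a choice among the maximizers. We
call $r_j=\dist(v_j,S_{j-1})$ the $j$th \emph{pivot}, and use the notation $S_j,r_j$ for any sequence
of vectors $v_j$.

For a subspace $E\subset\R^N$, orthonormality gives
$\int\|P_E\bpsi_\Lambda\|^2K_\Lambda\,d\rho=\dim E$. Taking $E=S_{j-1}^\perp$ and $E=\R^N$, we see
that every run satisfies
\begin{equation}\label{eq:pivot}
 r_j^2\ge\frac{N-j+1}{N}.
\end{equation}
We shall often pass to a limit of runs of bounded length. By \eqref{eq:pivot}, the limiting vectors
are linearly independent. Hence the spaces $S_j$ converge, and so do all distances to them.

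\subsection{Oversampling}
For $d=2$ let $\Lambda_n=\{\alpha:\alpha_1+\alpha_2\le n\}$. An \emph{enrichment} of $\Lambda_n$ is a
set $\tL$ with
\[
 \Lambda_k\subseteq\tL\subseteq\Lambda_{k+1}\qquad\text{for some }k\ge n.
\]
This covers $\tL=\Lambda_n$, and every set obtained by appending indices in order of total degree, as
in \cite[Section 4.1]{GNYZ}. The oversampled design is a run $A_M$ for $\tL$, where $M=|\tL|$. Its
least-squares matrix is $\V(A_M,\Lambda_n)$.

\section{Limits of the greedy strategy}\label{sec:results}

\subsection{Total degree spaces on the square}
Our main result concerns all starting points and all branches at once.

\begin{theorem}\label{thm:square}
For each integer $p\ge0$ there are $c_p>0$ and $n_p$ with the following property. Let $n\ge n_p$, and
let $\tL$ be any enrichment of $\Lambda_n$. Then there are probability densities $\rho_1,\rho_2$,
which are polynomials strictly positive on $[-1,1]$, such that for $\rho=\rho_1\otimes\rho_2$ and
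$\Gamma=[-1,1]^2$,
\begin{equation}\label{eq:main}
 \kappa\big(\V(A_M\cup A',\Lambda_n)\big)\ge2^{c_pn}
\end{equation}
for every run $A_M$ for $\tL$ and every list $A'$ of at most $p$ further points.
\end{theorem}
\begin{proof} See Appendix \ref{app:square}. \end{proof}

The case $p=0$ is the method of \cite{GNYZ}. The case $\tL=\Lambda_n$, $p=10$ covers the oversampling
rule of \cite{BNO}. The proof also shows that \eqref{eq:main} persists when $\Gamma$ in
\eqref{eq:run} is replaced by any sufficiently fine candidate mesh.

If we do not insist on a density, one measure serves for infinitely many degrees. Give the
probability measures on $[-1,1]$ the weak topology, in which they form a compact metrizable space.

\begin{corollary}\label{cor:generic}
Fix $p$, and fix one enrichment of $\Lambda_n$ for each $n$. There is a dense $G_\delta$ set of pairs
$(\rho_1,\rho_2)$ of probability measures on $[-1,1]$, all with infinite support, for which the
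conclusion \eqref{eq:main} holds for infinitely many $n$.
\end{corollary}
\begin{proof} See Appendix \ref{app:square}. \end{proof}

\subsection{When an optimal design exists}
If a design with $\kappa=1$ exists, then \cite[Theorem 3.1]{GNYZ} provides a good branch, so not every
run can fail. The other branches, however, are not controlled.

\begin{theorem}\label{thm:branch}
For infinitely many $N$ there are a downward-closed set $\Lambda\subset\mathbb N_0^2$ of size $N$, a
product of two strictly positive polynomial densities on $\Gamma=[-1,1]^2$, an $N$-point set
$A^{\rm opt}\subset\Gamma$, and a run $A_N$ starting at a point of $A^{\rm opt}$, such that
\[
 \kappa\big(\V(A^{\rm opt},\Lambda)\big)=1,\qquad
 \kappa\big(\V(A_N,\Lambda)\big)\ge2^{\sqrt N/120-3}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:branch}. \end{proof}

\subsection{One dimension}
The univariate theorem of \cite{GNYZ} lets the nodes range over all of $\R$, including points outside
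the support of $\rho$. This freedom is essential.

\begin{theorem}\label{thm:line}
For every $N\ge2^{14}$ there is a finite union $\Gamma$ of compact intervals such that, for the uniform
density on $\Gamma$ and $\Lambda=\{0,\dots,N-1\}$, every run in $\Gamma$ satisfies
$\kappa(\V(A_N,\Lambda))\ge2^{\sqrt N/64-5}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:line}. \end{proof}

\subsection{The order of growth}
We include the following bounds to calibrate the examples. The second is the classical argument for
Fekete points.

\begin{proposition}\label{prop:upper}
In the setting of Section \ref{sec:form}, every run for $\Lambda$ satisfies
$\kappa(\V(A_N,\Lambda))\le N^{5/4}e^{2\sqrt N}$. Every maximizer of $|\det\V(A,\Lambda)|$ over
$A\in\Gamma^N$ satisfies $\kappa(\V(A,\Lambda))\le N^{3/2}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

Since $|\Lambda_n|=(n+1)(n+2)/2$, the worst case of $\log\kappa$ over product densities on the square,
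without oversampling, has exact order $n$. This is so even if the starting point and the branch are
chosen optimally for each density. Simultaneous maximization of the same determinant gives
$\log\kappa=O(\log n)$.

\section{Details of the construction}\label{sec:construction}

We first describe a finite set of unit vectors on which greedy selection must fail. We then show how
such sets arise as limits of polynomial problems.

\subsection{Chains}\label{sec:chains}
Fix an integer $T\ge2$, and put
\[
 m=2^{11}T,\qquad a_b=\frac14+\frac{b}{4T},\qquad \nu_b=2^{-b}\qquad(1\le b\le T).
\]
Let $U$ have the orthonormal basis $e_1,f_1,\dots,e_T,f_T$. Define
\begin{equation}\label{eq:triple}
 u_{b,0}=e_b,\qquad u_{b,\pm1}=a_be_b\pm\sqrt{1-a_b^2}\,f_b,\qquad
 \nu=\sum_b\nu_bf_b,\qquad U_-=U\cap\nu^\perp .
\end{equation}
With $\one=(1,\dots,1)\in\R^m$, the \emph{chain space} is
\[
 H=(\R^m\otimes U)\cap(\one\otimes\nu)^\perp=(\one^\perp\otimes U)\oplus(\one\otimes U_-),
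 \qquad\dim H=2mT-1 .
\]
The \emph{chain vectors} are the normalizations of the vectors $P_H(\one_i\otimes u_{b,t})$. The three
chain vectors with given $(i,b)$ form a \emph{cell}, and $b$ is its \emph{level}.

A basis of chain vectors takes two vectors from every cell but one. A well-conditioned basis should
leave a cell of low level incomplete, because $\nu_b$ is largest there. The greedy rule does the
opposite. Whichever vector it takes first from a cell, the best second vector has squared pivot about
$1-a_b^2$, so it completes the low levels first. We need this fact in a form that tolerates a few
extra coordinates.

\begin{definition}\label{def:ng}
A finite sequence of linearly independent unit vectors $v_j$ in a Euclidean space $H\oplus H'\oplus J$
is \emph{nearly greedy} if:
\begin{enumerate}
\item[(a)] each $v_j$ either lies in $H'\oplus J$, or equals $\lambda\phi+P_Jv_j$ for some
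$\lambda\ne0$ and a chain vector $\phi$, in which case we say that $v_j$ \emph{selects} $\phi$;
\item[(b)] $r_j\ge\dist(\phi,S_{j-1})$ for every $j$ and every chain vector $\phi$;
\item[(c)] $\sum_jr_j^2\|P_Jv_j\|^2\le6$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:chain}
Let $(v_j)$ be nearly greedy.
\begin{enumerate}
\item Suppose that exactly $\dim H$ of the $v_j$ select chain vectors, and that the selected vectors
span $H$. Then there are an index $i$ and a vector $z\in\one_i\otimes U_-$ with $\|z\|\ge1$ that is
orthogonal to all selected vectors except at most two. Each exception $\phi$ satisfies
\[
 |\ip z\phi|\le2^{3-T}\,|\ip{\one_i\otimes e_1}{\phi}| .
\]
\item Suppose that $H'=J=0$, and that every chain vector has squared distance at most $1/2$ from the
span of the whole sequence. Then $\|\sum_j\beta_jv_j\|\le2^{2-T}$ for some unit vector $\beta$.
\end{enumerate}
\end{lemma}
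\begin{proof} See Appendix \ref{app:chain}. \end{proof}

\subsection{Flags of atomic measures}
Let $\mu=\sum_{s\in X}w_s\delta_{x_s}$ have finitely many distinct real atoms and positive weights.
Represent a polynomial $q$ by the vector $(\sqrt{w_s}\,q(x_s))_s\in\R^X$, and let $F_i$ be the image of
the polynomials of degree less than $i$. We call $0=F_0\subset F_1\subset\dots\subset F_{|X|}=\R^X$ a
\emph{polynomial flag}. It is unchanged by affine changes of the variable and by scaling of $\mu$. The
space $F_1$ is spanned by a vector with no zero entry. Under this representation, the normalized row
$\bpsi_{\{0,\dots,i-1\}}(x_s)$ becomes the normalization of $P_{F_i}\one_s$.

A flag is \emph{attainable} if it is a limit of polynomial flags. The line $F_{i+1}\ominus F_i$ is
called \emph{step} $i$ of the flag; it corresponds to degree $i$.

\begin{lemma}\label{lem:insert}
Let $F'$ and $F''$ be attainable flags on disjoint label sets $X'$ and $X''$.
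\begin{enumerate}
\item For $1\le i\le|X'|$, the flag consisting of the first $i$ steps of $F'$, then all steps of
$F''$, then the remaining steps of $F'$, is attainable.
\item Suppose $F'$ is the flag of a probability measure $\mu^0$ with atoms in $(-1,1)$. Then $F'$
followed by $F''$ is a limit of flags of probability measures that have their atoms in $(-1,1)$ and
converge weakly to $\mu^0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cluster}
Let $C\ge1$ and $B\ge0$, and let $a_c\in(0,1/2]$ and $\nu_c>0$ be arbitrary for $1\le c\le C$. Put
$Z=\{1,\dots,C\}\times\{-1,0,1\}$, and let $Z'$ be a further set of $2B$ labels. There are orthonormal
vectors $e_c,f_c\in\R^Z$ and an attainable flag $F$ on $Z\sqcup Z'$ with the following properties.
Here $U$ is the span of the $e_c,f_c$, and $u_{c,t}$ and $U_-$ are defined as in \eqref{eq:triple}.
\begin{enumerate}
\item $P_U\one_{(c,t)}$ is a positive multiple of $u_{c,t}$.
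\item $F_1$ is spanned by a vector with no zero entry.
\item $F_{2C+B-1}$ is the sum of $U_-$ and a subspace of $\R^{Z'}$.
\item For $2C+B\le i\le2C+2B$, the space $F_i$ is the sum of $U$ and a subspace of $\R^{Z'}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:insert} and \ref{lem:cluster}]
See Appendix \ref{app:flags}.
\end{proof}

We use Lemma \ref{lem:cluster} in two ways. With $B=0$ and one index $c=(i,b)$ for each cell, with
parameters $a_b$ and $\nu_b$, it gives a flag on $3mT$ labels with $F_{2mT-1}=H$. The normalized
projections of the coordinate vectors onto $H$ are then the chain vectors. We call this the
\emph{univariate chain flag}. On the square we take $C=T$ instead, so that one variable supplies the
factor $U$ and the other supplies $\R^m$. The chain space is then a tensor-product space with its top
corner removed, and it needs only $O(T)$ degrees in each variable.

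\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Let $\xi$ be the normalization of $\one\otimes\nu$. Each vector $u=\one_i\otimes u_{b,t}$ satisfies
$|\ip u\xi|\le m^{-1/2}$, so $1-1/m\le\|P_Hu\|^2\le1$. Moreover $\ip{u_{b,0}}{u_{b,\pm1}}=a_b$ and
$|\ip{u_{b,1}}{u_{b,-1}}|=1-2a_b^2\ge a_b$. Hence
\begin{equation}\label{eq:corr}
 |\ip\phi{\phi'}|\ge a_b-1/m\qquad\text{for $\phi,\phi'$ in the same cell of level $b$.}
\end{equation}
Call a cell \emph{full} once two of the $v_j$ have selected vectors from it.

\smallskip\noindent\emph{Step 1: a lower bound for the pivots.}
Suppose that after $j$ steps some cell $c_0$ of level $b<T$ is not full, and that at least $m/2$ cells
of level $b+1$ are not full. We claim that some chain vector $\phi$ satisfies
\begin{equation}\label{eq:score}
 \dist(\phi,S_j)^2\ge1-\Big(a_b+\frac1{8T}\Big)^2\ge\frac34 .
\end{equation}
In each of these cells $c$, let $u_c$ be the unprojected vector that has been selected, or any one of
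the three if none has. Let $z_c$ be a unit vector orthogonal to $u_c$ in the plane of those three
vectors. The $f$-coordinate of $z_c$ has the same modulus as the $e$-coordinate of $u_c$, which is at
least $1/4$. Choose $z=z_{c_0}+\sum_{c\ne c_0}\lambda_cz_c$ orthogonal to $\one\otimes\nu$, with
$\sum\lambda_c^2$ minimal. Then
\[
 \sum_{c\ne c_0}\lambda_c^2\le\frac{4^{-b}}{(m/2)\,4^{-b-1}/16}=\frac{128}m=\frac1{16T}.
\]
The vector $z$ lies in $H$ and is orthogonal to every chain vector selected so far, so $z\perp S_j$.
One of the three unprojected vectors of $c_0$, say $u$, has inner product $a_b$ with $u_{c_0}$. For
the corresponding chain vector $\phi$ we have $\ip z\phi^2\ge\ip zu^2=1-a_b^2$. Therefore
$\dist(\phi,S_j)^2\ge(1-a_b^2)/\|z\|^2\ge1-a_b^2-1/(16T)$. This implies \eqref{eq:score}, because
$a_b\ge1/4$ and $a_b+1/(8T)\le1/2$.

\smallskip\noindent\emph{Step 2: the order of the levels.}
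We claim that if a cell of level $b<T$ never becomes full, then fewer than $m/2$ cells of level $b+1$
become full.

Suppose not, and consider one of the first $m/2$ cells of level $b+1$ to become full. Let $j'<j$ be
the first two steps that select from it. Step 1 applies just before each of these steps. By (b), both
$r_{j'}^2$ and $r_j^2$ are at least $3/4$, and
\[
 |\ip{v_j}{v_{j'}}|\le(1-r_j^2)^{1/2}\le a_b+\frac1{8T}.
\]
Put $\theta=\|P_Jv_j\|$ and $\theta'=\|P_Jv_{j'}\|$. By \eqref{eq:corr} and $a_{b+1}\le1/2$,
\[
 |\ip{v_j}{v_{j'}}|\ge\Big(a_{b+1}-\frac1m\Big)\sqrt{(1-\theta^2)(1-\theta'^2)}-\theta\theta'
 \ge a_{b+1}-\frac1m-(\theta^2+\theta'^2).
\]
Thus $\theta^2+\theta'^2\ge1/(8T)-1/m\ge1/(16T)$. Summing over the $m/2$ cells gives
\[
 \sum_jr_j^2\|P_Jv_j\|^2\ge\frac34\cdot\frac m2\cdot\frac1{16T}=48,
\]
which contradicts (c).

\smallskip\noindent\emph{Step 3: statement (1).}
The selected vectors form a basis of $H$, so each cell contributes at most two. Since
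$\dim H=2mT-1$, one cell contributes one vector and all others contribute two. By Step 2 the
exceptional cell has level $T$. Let it be $(i,T)$, and let its selected vector come from $u_{T,t}$.
Take a unit vector $z_0\in\spn\{e_T,f_T\}$ orthogonal to $u_{T,t}$, and set
\[
 z=\one_i\otimes\big(z_0-2^{1-T}\ip{z_0}{f_T}f_1\big)\in\one_i\otimes U_- .
\]
Then $\|z\|\ge1$, and $z$ is orthogonal to all selected vectors outside the cell $(i,1)$. Both $z$ and
$\one_i\otimes e_1$ lie in $H$. So, for the chain vector $\phi$ of that cell coming from $u_{1,t'}$,
\[
 \frac{|\ip z\phi|}{|\ip{\one_i\otimes e_1}\phi|}
 \le\frac{2^{1-T}|\ip{f_1}{u_{1,t'}}|}{|\ip{e_1}{u_{1,t'}}|}\le2^{3-T}.
\]

\smallskip\noindent\emph{Step 4: statement (2).}
Every cell of level less than $T$ is full, since otherwise Steps 2 and 1 would give a chain vector at
squared distance at least $3/4$ from the span. Write $v_j=P_Hu_j/\|P_Hu_j\|$, where $u_j$ is, up to
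sign, the corresponding unprojected vector. The two $u_j$ in a full cell are independent. Hence
\[
 \zeta:=\one\otimes\sum_{b<T}2^{-b}f_b=\sum_j\lambda_ju_j
\]
for some coefficients $\lambda_j$. The planes of distinct cells are orthogonal, so
$m/4\le\|\zeta\|^2\le2\sum\lambda_j^2$. With $\beta_j=\lambda_j\|P_Hu_j\|$ we get
$\|\beta\|^2\ge m/16$. On the other hand, $P_H(\one\otimes\nu)=0$, so
\[
 \Big\|\sum_j\beta_jv_j\Big\|=\|P_H\zeta\|=2^{-T}\|P_H(\one\otimes f_T)\|\le2^{-T}\sqrt m .
\]
Normalizing $\beta$ completes the proof. \qed

\section{Proofs of Lemmas \ref{lem:insert} and \ref{lem:cluster}}\label{app:flags}

We repeatedly use the following fact. If $i$ polynomials of degree less than $i$ are represented by
vectors that converge to linearly independent limits, then $F_i$ converges to the span of the limits.

\begin{proof}[Proof of Lemma \ref{lem:insert}]
Both operations are continuous in the flags. So we may assume that $F'$ and $F''$ are polynomial
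flags, with atoms $x'_s,x''_s$ and weights $w'_s,w''_s$.

For (1), translate so that all $x''_s>0$. Keep the first measure, and add atoms at $Rx''_s$ with
weights $R^{1-2i}(x''_s)^{-2i}w''_s$. Consider the polynomials
\[
 x^j\ \ (j<i),\qquad R^{-1/2-j}x^{i+j}\ \ (j<|X''|),\qquad
 x^j\prod_{s\in X''}\Big(1-\frac x{Rx''_s}\Big)\ \ (i\le j<|X'|).
\]
Their degrees are $0,1,2,\dots$ in this order. As $R\to\infty$, the first and third families converge
to the vectors $(\sqrt{w'_s}\,(x'_s)^j)_s$ supported on $X'$. The second family converges to the
vectors $(\sqrt{w''_s}\,(x''_s)^j)_s$ supported on $X''$.

For (2), move the $x''_s$ affinely into $(\max_sx'_s,1)$. The polynomial $\omega(x)=\prod_s(x-x'_s)$ is
positive there. Give the new atoms the weights $\eps^2w''_s/\omega(x''_s)^2$. Use the polynomials $x^j$
for $j<|X'|$ and $\eps^{-1}\omega(x)x^j$ for $j<|X''|$, and let $\eps\to0$. Normalizing the total mass
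does not change the flag.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Put $\tau_c=a_c^2/(1-a_c^2)\le1/3$. Give $(c,0)$ the weight $1-\tau_c$ and $(c,\pm1)$ the weights
$\tau_c/2$. Let $e_c$ and $f_c$ be supported on the $c$th triple, with entries $\sqrt{w_{c,t}}$ and
$t\sqrt{w_{c,t}/\tau_c}$. They are orthonormal, and
$P_U\one_{(c,t)}=\sqrt{w_{c,t}}\,(e_c+t\tau_c^{-1/2}f_c)$. This gives (1).

Take $Z'=\{C+1,\dots,C+B\}\times\{0,1\}$ with unit weights. Choose distinct real numbers
$x_1,\dots,x_{C+B}$, and define
\[
 \Omega(x)=\prod_{c\le C}(x-x_c)^2\prod_{c>C}(x-x_c),\qquad
 \Omega_c(x)=\frac{\Omega(x)}{x-x_c}\quad(c\le C).
\]
Then $\Omega_c'(x_c)\ne0$. Place the atom $(c,t)$ at
\[
 x_c+\frac{\eps t}{\Omega_c'(x_c)\,\nu_c\sqrt{\tau_c}}\quad(c\le C),\qquad\quad
 x_c+\eps^{3/2}t\quad(c>C).
\]
Let $\eps\to0$ along a sequence for which the flags converge. The weights are fixed, so (2) holds.

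The Lagrange polynomials for $x_1,\dots,x_{C+B}$ have degree $C+B-1$. They converge to the vectors
$e_c$ and to the indicator vectors of the $B$ pairs. The polynomial $\Omega_c/\eps$ is $O(\eps)$ on
the other triples and $O(\eps^{1/2})$ on the pairs, and it converges to $f_c/\nu_c$. Each $\Omega_c$
is monic of degree $2C+B-1$. So $(\Omega_c-\Omega_1)/\eps$ has smaller degree, and it converges to
$f_c/\nu_c-f_1/\nu_1$. These differences and the $e_c$ span $U_-$. Counting dimensions gives (3), and
adjoining $\Omega_1/\eps$ gives $F_{2C+B}\supset U$.

Finally, let $\deg q<B$. The polynomial $\eps^{-3/2}\Omega q$ is $O(\eps^{1/2})$ on the triples, and it
tends to $\Omega'(x_c)q(x_c)t$ at $(c,t)\in Z'$. Hence $F_{2C+2B}=U\oplus\R^{Z'}$, and (4) follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:square} and Corollary \ref{cor:generic}}\label{app:square}

Write $\Lambda=\Lambda_n$, $N=|\Lambda|$, and $\Lambda_k\subseteq\tL\subseteq\Lambda_{k+1}$ with
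$k\ge n$. Set
\[
 \ell=p+7,\qquad T=\Big\lfloor\frac n{2^{11}(2\ell+3)}\Big\rfloor,\qquad m=2^{11}T,\qquad
 I=(\ell+1)m .
\]
We take $n$ so large that $T\ge\ell$. Note that $k\ge n\ge2I+m$.

Let $\mathcal O_n$ be the set of pairs of probability measures on $[-1,1]$, each with at least $k+2$
support points, for which every run $A_M$ for $\tL$ in the square satisfies
\begin{equation}\label{eq:small}
 \sigma_{N-p}\big(\V(A_M,\Lambda)\big)<2^{4-T}.
\end{equation}
Fix probability measures $\mu_1^0,\mu_2^0$, each with exactly $m$ atoms, all in $(-1,1)$. The main
task is to show that $(\mu_1^0,\mu_2^0)$ lies in the closure of $\mathcal O_n$.

\subsection{Reduction from the square to a grid}\label{app:grid}
Let $F^1,F^2$ be flags on label sets $X,Y$ of size $k$. For an index set $\Lambda'$ put
\[
 G(\Lambda')=\bigoplus_{\alpha\in\Lambda'\cap[0,k)^2}
 (F^1_{\alpha_1+1}\ominus F^1_{\alpha_1})\otimes(F^2_{\alpha_2+1}\ominus F^2_{\alpha_2})
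 \subset\R^{X\times Y}.
\]
This space depends continuously on the flags. Let $G=G(\tL)$, and let $J$ be the coordinate space of
the remaining indices $\tL\setminus[0,k)^2$. These include $(k,0)$ and $(0,k)$, and possibly
$(k+1,0)$, $(k,1)$, $(1,k)$, $(0,k+1)$. Thus $\dim J\le6$ and $\dim(G\oplus J)=M$. Let $\Pi$ be the
orthogonal projection of $G\oplus J$ onto the sum of $G(\Lambda)$ and the coordinates of $J$ that
belong to $\Lambda$. We consider only flags with $P_G\one_g\ne0$ for all $g\in X\times Y$, and we
write $\phi_g$ for the normalization of $P_G\one_g$.

Call a system of unit vectors $v_j\in G\oplus J$ and $w_j\in\ran\Pi$, $1\le j\le M$,
\emph{admissible} if
\begin{enumerate}
\item[(A1)] $\Pi v_j=\|\Pi v_j\|\,w_j$, and $P_Gv_j\in\R\phi_g$ for some $g$ depending on $j$;
\item[(A2)] $r_j\ge M^{-1/2}$, and $r_j\ge\dist(\phi_g,S_{j-1})$ for all $g$;
\item[(A3)] $\sum_jr_j^2\|P_Jv_j\|^2\le6$.
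\end{enumerate}
Its \emph{value} is the singular value $\sigma_{N-p}$ of the map $z\mapsto(\ip{w_j}z)_j$ on $\ran\Pi$.
Admissibility is preserved under limits of the vectors and the flags, and the value is continuous.

Now let $F^1,F^2$ be the flags of probability measures $\mu_1,\mu_2$, each with $k$ atoms in $(-1,1)$.
Identify $X\times Y$ with the grid of atoms. Use the orthonormal polynomials of $\mu_1\otimes\mu_2$ to
identify $\R^{\tL}$ with $G\oplus J$. Let $\mu_i^\eps$ be the normalization of $\mu_i+\eps^2dx$ on
$[-1,1]$. For each $\eps$, take any run $(y_j^\eps)$ for $\tL$ and $\mu_1^\eps\otimes\mu_2^\eps$.

\smallskip\noindent\textbf{Claim.} \emph{As $\eps\to0$, every subsequential limit $(v_j,w_j)_j$ of
$(\bpsi_{\tL}(y_j^\eps),\bpsi_\Lambda(y_j^\eps))_j$ is admissible.}

\smallskip
Let $\omega_i$ be the monic polynomial of degree $k$ that vanishes at the atoms of $\mu_i$. Take the
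$k$ orthonormal polynomials of $\mu_i$, followed by $\eps^{-1}\omega_i\pi_0$ and
$\eps^{-1}\omega_i\pi_1$, where $\pi_0,\pi_1$ are the first two orthonormal polynomials of
$\omega_i^2dx$. This system is graded by degree, and its Gram matrix for $\mu_i^\eps$ is
$\mathrm{Id}+O(\eps)$. The Gram--Schmidt process therefore changes it by a triangular matrix
$\mathrm{Id}+O(\eps)$. Since $\tL$ is downward closed, it follows that $\bpsi_{\tL}(y)$ differs by
$O(\eps)$, uniformly in $y=(y^{(1)},y^{(2)})$, from the normalization of
\begin{equation}\label{eq:feature}
 \Phi_0(y)+\eps^{-1}\omega_1(y^{(1)})\,\Phi_1(y)+\eps^{-1}\omega_2(y^{(2)})\,\Phi_2(y).
\end{equation}
Here $\Phi_0(y)\in G$, and for $i=1,2$ the vector $\Phi_i(y)\in J$ is supported on the indices with
$\alpha_i\ge k$. The three vectors are mutually orthogonal, continuous in $y$, and independent of
$\eps$. None of them vanishes, because their entries at $(0,0)$, $(k,0)$ and $(0,k)$ respectively are
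nonzero constants. At a grid point $g$, the vector $\Phi_0(g)$ is a multiple of $\phi_g$. Let $E(y)$
be the span of the three vectors.

Pass to a further subsequence along which $y_j^\eps\to y_j$. Then $v_j\in E(y_j)$. If $y_j$ is not a
grid point, \eqref{eq:feature} shows that $v_j\in J$. This gives the second part of (A1), and the first
part holds before passing to the limit.

The zeros of $\omega_i$ are simple and interior. By moving a grid point $g$ a distance $O(\eps)$, we
can therefore make the two scalar coefficients in \eqref{eq:feature} tend to any prescribed real
numbers. So a dense set of the unit vectors of $E(g)$ are, up to sign, limits of candidate rows. The
greedy rule gives
\begin{equation}\label{eq:sphere}
 \dist(v,S_{j-1})\le r_j\qquad\text{for every grid point $g$ and every unit vector }v\in E(g).
\end{equation}
Together with \eqref{eq:pivot}, this proves (A2).

Let $q_1,\dots,q_M$ be the Gram--Schmidt orthonormalization of the $v_j$, so that
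$\ip{v_j}{q_j}=r_j$. We show that $r_j\|P_Jv_j\|\le\|P_Jq_j\|$. If $v_j\in J$, this is the
Cauchy--Schwarz inequality. Otherwise $y_j$ is a grid point, and we put $E=E(y_j)$. By
\eqref{eq:sphere}, $\|P_Eq_j\|\le r_j$. Since $v_j\in E$ and $\ip{v_j}{q_j}=r_j$, this forces
$P_Eq_j=r_jv_j$. As $E=\R\Phi_0(y_j)\oplus(E\cap J)$, we obtain $r_jP_Jv_j=P_{E\cap J}\,q_j$, and the
inequality follows. Finally, $\sum_j\|P_Jq_j\|^2=\dim J\le6$. This proves (A3) and the Claim.

\subsection{Two model flags}\label{app:model}
Let $h(i)$ be the number of $\alpha\in\tL$ with $\alpha_1=i$. The function $h$ is nonincreasing, and
$h(i)\in\{k+1-i,\,k+2-i\}$ for $i\le k$. Put $i_0=I-\ell-1$ and $h_0=h(i_0)$. Then
\begin{equation}\label{eq:heights}
\begin{aligned}
 h_0\le h(i)&\le h_0+\ell m &&\text{for }m\le i\le i_0,\\
 I+2T\le h(i)&\le h_0-1 &&\text{for }i_0+2\le i\le I.
\end{aligned}
\end{equation}

\emph{The first variable.} Take $m$ distinct points with node polynomial $\omega$, and give the point
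$x$ the weight $\omega'(x)^{-2}$. We have $\sum_xq(x)/\omega'(x)=0$ whenever $\deg q\le m-2$. So the
last step of the resulting flag is spanned by a vector with entries $\pm1$. After changing the signs of
coordinate vectors, we denote this vector by $\one$. Take copies of this flag on blocks
$X_1,\dots,X_\ell$, and let $F^1$ have the following steps:
\[
\begin{array}{ll}
 0,\dots,m-1: & \text{the flag of }\mu_1^0;\\
 m,\dots,i_0: & \text{the first $m-1$ steps of }X_1,\text{ then of }X_2,\dots,\text{ then of }X_\ell;\\
 i_0+1: & \text{a block with one label};\\
 i_0+2,\dots,I: & \text{the last steps of }X_\ell,\dots,X_1;\\
 I+1,\dots,k-1: & \text{any polynomial flag on a further block.}
\end{array}
\]

\emph{The second variable.} Apply Lemma \ref{lem:cluster} with $C=T$, $B=\ell m$, and the parameters
$a_b,\nu_b$ of Section \ref{sec:chains}. Call the result the cluster flag. Take any polynomial flags on
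two further blocks $Y',Y''$ of sizes
\[
 |Y'|=h_0-1-I-2T,\qquad|Y''|=k+1-h_0-\ell m-T .
\]
These sizes are at least $m-2T$ and $m-T-\ell-2$ respectively, so they are positive. Let $F^2$ consist
of the following, in order:
\begin{itemize}
\item the flag of $\mu_2^0$, and then the first step of $Y''$;
\item the first $2T+\ell m-1$ steps of the cluster flag, bringing the dimension to $I+2T$;
\item all steps of $Y'$, bringing the dimension to $h_0-1$;
\item the rest of the cluster flag, and then the rest of $Y''$, bringing the dimension to $k$.
\end{itemize}

In both flags the blocks are nested or consecutive. By repeated use of Lemma \ref{lem:insert}(1),
followed by Lemma \ref{lem:insert}(2), the pair $(F^1,F^2)$ is a limit of the flags of pairs of
$k$-atom probability measures in $(-1,1)$ that converge to $(\mu_1^0,\mu_2^0)$.

By Lemma \ref{lem:cluster}, the space $F^2_i$ is the sum of $U_-$ and a space of vectors vanishing on
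$Z$ when $I+2T\le i\le h_0-1$. The same holds with $U$ in place of $U_-$ when
$h_0\le i\le h_0+\ell m$. Now
\[
 G=\bigoplus_{i<k}(F^1_{i+1}\ominus F^1_i)\otimes F^2_{\min(h(i),k)},
\]
and each step of $F^1$ is supported on a single block. Hence \eqref{eq:heights} gives
\begin{equation}\label{eq:split}
 G=H_1\oplus\dots\oplus H_\ell\oplus G',\qquad
 H_s=(\one^\perp\otimes U)\oplus(\one\otimes U_-)\subset\R^{X_s\times Z},
\end{equation}
where the vectors of $G'$ vanish on all the sets $X_s\times Z$.

Since $(I+1)+(I+2T)\le n$, we also have $G(\Lambda)\supset F^1_{I+2}\otimes F^2_{I+2T+1}$. Each of these
two factors contains the first step of every block in its variable, and that step is spanned by a
vector with no zero entry on the block. The first factor contains $\R^{X_s}$, and the second contains
$U_-$. Therefore $P_G\one_g\ne0$ for all $g$, and
\begin{equation}\label{eq:low}
 \Pi\phi_g\ne0\quad\text{for all }g,\qquad\R^{X_s}\otimes U_-\subset\ran\Pi\quad\text{for all }s .
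\end{equation}
By \eqref{eq:split} and Lemma \ref{lem:cluster}(1), the $\phi_g$ with $g\in X_s\times Z$ are, up to
sign, the chain vectors of $H_s$. All other $\phi_g$ lie in $G'$.

\subsection{Admissible systems for the model}\label{app:value}
We show that every admissible system for the model flags has value at most $2^{7/2-T}$.

The $v_j$ form a basis of $G\oplus J$. Let $d_0\le6$ be the number of them that lie in $J$. The
projections of the others onto $G$ span $G$, and their number is $M-d_0\le\dim G+6-d_0$. Each of these
projections lies in one summand of \eqref{eq:split}. So at most $6-d_0$ summands receive more vectors
than their dimension. It follows that at least $p+1+d_0$ of the spaces $H_s$ receive exactly a basis.

For each such $s$, the sequence $(v_j)$ is nearly greedy with $H=H_s$ and $H'=G\ominus H_s$. Let $z_s$
be the vector given by Lemma \ref{lem:chain}(1). By \eqref{eq:low}, $z_s\in\ran\Pi$.

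Suppose $P_Gv_j=\lambda\phi_g$ with $\lambda\ne0$. The projection $\Pi$ preserves $G$ and $J$, so
$\|\Pi v_j\|\ge|\lambda|\,\|\Pi\phi_g\|>0$. By (A1),
\[
 |\ip{w_j}{z_s}|\le\frac{|\ip{\phi_g}{z_s}|}{\|\Pi\phi_g\|}.
\]
The right side is zero except for at most two indices $j$, both of which select chain vectors of
$H_s$. For those it is at most $2^{3-T}$, because the unit vector $\one_i\otimes e_1$ of Lemma
\ref{lem:chain}(1) lies in $\ran\Pi$.

The $z_s$ are mutually orthogonal and have norm at least one, and their exceptional indices are
distinct for distinct $s$. In their span, consider the vectors orthogonal to the $d_0$ vectors $w_j$
with $v_j\in J$. These form a subspace of dimension at least $p+1$, on which
$\sum_j\ip{w_j}z^2\le2\cdot4^{3-T}\|z\|^2$. This proves the bound on the value.

\subsection{Conclusion}
Take $k$-atom pairs $(\mu_1,\mu_2)$ that converge to $(\mu_1^0,\mu_2^0)$ and whose flags converge to the
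model flags. By compactness and Section \ref{app:value}, for all pairs far enough along this sequence,
every admissible system has value less than $2^{4-T}$. Fix such a pair. By compactness and the Claim,
$(\mu_1^\eps,\mu_2^\eps)\in\mathcal O_n$ for all small $\eps$. Hence $(\mu_1^0,\mu_2^0)$ lies in the
closure of $\mathcal O_n$.

The set $\mathcal O_n$ is open. Indeed, having at least $k+2$ support points is an open condition.
Under that condition $\bpsi_{\tL}(y)$ and $\bpsi_\Lambda(y)$ are jointly continuous in $y$ and the
measures. A limit of runs is therefore a run for the limiting measures, and failure of
\eqref{eq:small} passes to the limit. Similarly, a limit of runs on candidate meshes whose fill
distance tends to zero maximizes the successive volumes over the whole square. So \eqref{eq:small}
also holds on all sufficiently fine meshes.

Strictly positive polynomial densities are weakly dense among probability measures on $[-1,1]$. Hence
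$\mathcal O_n$ contains a pair of them. By \eqref{eq:small}, the matrix $\V(A_M,\Lambda)$ has norm less
than $2^{4-T}$ on a subspace of dimension $p+1$. That subspace contains a unit vector orthogonal to any
$p$ further rows. Thus $\kappa(\V(A_M\cup A',\Lambda))>2^{T-4}$. This proves Theorem \ref{thm:square},
with $c_p=2^{-12}/(2p+17)$ and $n_p$ sufficiently large.

Finally, $m\to\infty$ as $n\to\infty$. Every nonempty open set of pairs contains a pair of $m$-atom
measures in $(-1,1)$ for all large $m$. So $\bigcup_{n\ge n'}\mathcal O_n$ is open and dense for every
$n'\ge n_p$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. Its members have
arbitrarily many support points. This proves Corollary \ref{cor:generic}. \qed

\section{Proof of Theorem \ref{thm:branch}}\label{app:branch}

Fix $T\ge2$, and put $D=2mT-1$. For a univariate measure, let $K_i(x,x')$ be the reproducing kernel of
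the polynomials of degree less than $i$, and write $K_i(x)=K_i(x,x)$. If the measure has exactly $i$
atoms, then $K_i(x,x')=0$ for distinct atoms, and $1/K_i(x)$ is the mass of the atom $x$. We also use
that the $D$-point Gauss rule of a measure with more than $D$ atoms has positive weights, has its nodes
in the convex hull of the support, and is exact to degree $2D-1$ \cite[Chapter III]{Szego}. Its nodes
and weights depend continuously on the moments.

\subsection{The density}
Let $\mu_0$ be a probability measure with $3mT$ atoms in $(-1,1)$, and let $\gamma_0$ be its $D$-point
Gauss rule, viewed as a measure. Choose $x_*\in(-1,1)$ outside the supports of both. For small
$\eps,\eta\in(0,1/2)$ put
\[
 \mu_\eps=(1-\eps)\mu_0+\eps\delta_{x_*},\qquad\mu=(1-\eta)\mu_\eps+\eta\gamma_\eps,
\]
where $\gamma_\eps$ is the $D$-point Gauss rule of $\mu_\eps$. The measures $\mu$, $\mu_\eps$ and
$\gamma_\eps$ have the same kernel $K_D$. Let $L$ be the number of atoms of $\mu$, so that
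$3mT<L\le5mT$.

No nonzero polynomial of degree at most $2L-2$ is nonnegative on $[-1,1]$ and vanishes at $L$ interior
points. So the moment vector of $\mu$ up to that degree is interior to the cone of moment vectors of
positive measures on $[-1,1]$. The moment vectors of strictly positive polynomial densities form a
dense convex subset of this cone, and such a subset contains the interior. Hence some strictly positive
polynomial density $\rho_1$ has the same moments as $\mu$ up to degree $2L-2$. The same argument, with
atoms $\pm\sqrt\eta$, gives a strictly positive polynomial density $\rho_2$ with mean $0$ and variance
$\eta$. Let
\[
 \Lambda=\{(i,0):0\le i<L\}\cup\{(i,1):0\le i<D\},\qquad5mT\le N=L+D\le7mT .
\]
For $\rho_1\otimes\rho_2$, the reproducing kernel of this space at $(x,t)$ and $(x',t')$ is
\begin{equation}\label{eq:kernel}
 K_L(x,x')+\eta^{-1}tt'K_D(x,x').
\end{equation}

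\subsection{An optimal design}
For each atom $x$ of $\mu$ that is not an atom of $\gamma_\eps$, take the point $(x,0)$. For each atom
$x$ of $\gamma_\eps$, take the two points $(x,\pm t_x)$, where
\[
 t_x^2=\eta\,\gamma_\eps(\{x\})/\mu(\{x\})\in(0,1].
\]
This defines a set $A^{\rm opt}$ of $N$ points in the square. For two of them with $x\ne x'$, we have
$K_L(x,x')=0$, and either $tt'=0$ or $K_D(x,x')=0$. For the pair $(x,\pm t_x)$, the kernel
\eqref{eq:kernel} equals $1/\mu(\{x\})-t_x^2/(\eta\gamma_\eps(\{x\}))=0$. So the rows of
$\V(A^{\rm opt},\Lambda)$ are orthonormal.

\subsection{A bad branch}
Begin with the $L$ points $(x,0)$, $x\in\supp\mu$, taking first one that belongs to $A^{\rm opt}$.
Their rows are orthonormal, so each choice obeys \eqref{eq:run}. These rows span the first $L$
coordinates. Complete the run in any way.

Let $\boldsymbol u(x)\in\R^D$ be the normalized univariate row for degrees less than $D$. The last $D$
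coordinates of $\bpsi_\Lambda(x,t)$ form a multiple of $\boldsymbol u(x)$. Its length increases
strictly with $|t|$, and at $|t|=1$ it equals
\[
 \theta(x)=\Big(\frac{K_D(x)}{\eta K_L(x)+K_D(x)}\Big)^{1/2}\le1 .
\]
So the remaining nodes are $(x_j,\pm1)$, $1\le j\le D$, where $x_j$ maximizes
$\theta(x)\dist(\boldsymbol u(x),S_{j-1})$. From now on $v_j=\boldsymbol u(x_j)$, and $S_j,r_j$ refer to
these vectors. By \eqref{eq:pivot}, $r_j\ge(7mT)^{-1/2}$. Testing on vectors supported in the last $D$
coordinates shows that
\begin{equation}\label{eq:block}
 \sigma_N(\V(A_N,\Lambda))\le\sigma_D\big([v_1,\dots,v_D]\big).
\end{equation}

We need two estimates for $\theta$. Let $w$ be the smallest mass of an atom of $\mu_0$, and assume
$\eta<w/4$. At an atom of $\mu_0$ we have $K_L\le4/w$ and $K_D\ge1$, so
\[
 \theta^2\ge\theta_0^2:=1-4\eta/w\qquad\text{on }\supp\mu_0 .
\]
Next, keep $\mu_0$ and $\eta$ fixed and let $\eps\to0$. Then $\mu$ tends to
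$\bar\mu=(1-\eta)\mu_0+\eta\gamma_0$, and $K_D$ tends to the kernel $\bar K_D$ of $\mu_0$. Because of
the atom $x_*$, we have $L>|\supp\bar\mu|$ for small $\eps$. Suppose $x^\eps\to x\notin\supp\mu_0$.
Choose a polynomial $q$ of degree at most $|\supp\bar\mu|$ with $q(x)=1$ that vanishes on
$\supp\bar\mu\setminus\{x\}$. Then
\[
 \frac1{K_L(x^\eps)}\le\frac{\int q^2d\mu}{q(x^\eps)^2}\longrightarrow\eta\,\gamma_0(\{x\})
 \le\frac\eta{\bar K_D(x)}.
\]
Consequently $\limsup\theta(x^\eps)^2\le1/2$.

Take a subsequential limit of the runs as $\eps\to0$. In the limit, put
$\tau_j=\max_{x\in\supp\mu_0}\dist(\boldsymbol u(x),S_{j-1})$. The two estimates show that
$r_j\ge\theta_0\tau_j$, and that either $x_j\in\supp\mu_0$ or $\theta_0^2\tau_j^2\le1/2$.

Now let the flag of $\mu_0$ tend to the univariate chain flag, and choose $\eta$ so that
$\theta_0\to1$. A further subsequential limit gives a basis $v_1,\dots,v_D$ of $H$ consisting of unit
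vectors. In this limit $\tau_j$ is the largest distance of a chain vector from $S_{j-1}$. We have
$r_j\ge\tau_j$, and $v_j$ is a chain vector whenever $\tau_j^2>1/2$. Let $j_*$ be the first index with
$\tau_{j_*}^2\le1/2$, where $\tau_{D+1}=0$. Lemma \ref{lem:chain}(2) applies to
$v_1,\dots,v_{j_*-1}$, so the limiting square matrix has smallest singular value at most $2^{2-T}$.

By \eqref{eq:block}, there are therefore $\mu_0$, $\eta$ and $\eps$ for which our run has
$\sigma_N<2^{3-T}$. Since $N\le7\cdot2^{11}T^2\le(120T)^2$, this gives
$\kappa\ge2^{\sqrt N/120-3}$. As $T\to\infty$, we obtain infinitely many values of $N$. \qed

\section{Proof of Theorem \ref{thm:line}}\label{app:line}

Let $T=\lfloor\sqrt N/64\rfloor\ge2$, so that $N\ge2mT$. Take any polynomial flag on a set $X_0$ of
$N-2mT+1$ labels, followed by the univariate chain flag. By Lemma \ref{lem:insert} the resulting flag
is attainable, and $F_N=\R^{X_0}\oplus H$. The normalized projections of the coordinate vectors onto
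$F_N$ are the coordinate vectors of $\R^{X_0}$ and the chain vectors.

Take atomic probability measures $\sum_sw_s\delta_{x_s}$ whose flags converge to this flag. Replace
each atom by an interval of length $\eps w_s$ centered at $x_s$, and let $\Gamma$ be the union of these
intervals. As $\eps\to0$, the uniform density on $\Gamma$ converges to the atomic measure, and
$\bpsi_\Lambda$ converges, uniformly on each interval, to the row of the corresponding atom.

We thus obtain a sequence of sets $\Gamma$ whose sets of candidate rows converge, after orthogonal
identifications, to the finite set of vectors described above. Any limit of runs is a basis of
$\R^{X_0}\oplus H$ that is nearly greedy with $H'=\R^{X_0}$ and $J=0$. By Lemma \ref{lem:chain}(1), its
smallest singular value is at most $2^{7/2-T}$. By compactness, some $\Gamma$ in the sequence has
$\sigma_N<2^{4-T}$ for all runs. For that set, $\kappa>2^{T-4}\ge2^{\sqrt N/64-5}$. \qed

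\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Let $R$ be the triangular factor in the QR factorization of $\V(A_N,\Lambda)^T$, and put
$s_j=R_{jj}^2=r_j^2$. The greedy rule gives $\dist(v_j,S_{i-1})^2\le s_i$ for $i\le j$. Thus
$1=s_1\ge\dots\ge s_N$, and
\begin{equation}\label{eq:tails}
 \sum_{l=i}^{j-1}R_{lj}^2\le s_i-s_j\qquad(i<j).
\end{equation}
Let $w(s)=s^{-1/2}e^{-2\sqrt{Ns}}$. This function decreases, so the numbers $w_l=w(s_l)$ are
nondecreasing in $l$. Summation by parts in \eqref{eq:tails} gives
\begin{equation}\label{eq:abel}
 \sum_{l<j}w_lR_{lj}^2\le\sum_{l<j}w_l(s_l-s_{l+1})\le\int_{s_j}^\infty w(s)\,ds=w_j\sqrt{s_j/N}.
\end{equation}

Let $z$ be row $i$ of $R^{-1}$, and put $E_j=\sum_{l\le j}z_l^2/w_l$. With
$t=\sqrt{Ns_i}\in[1,\sqrt N]$, we have $E_i=\sqrt N\,e^{2t}/t\le e^{2\sqrt N}$. For $j>i$ we have
$R_{jj}z_j=-\sum_{l<j}z_lR_{lj}$. The Cauchy--Schwarz inequality, \eqref{eq:abel} and
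\eqref{eq:pivot} give
\[
 \frac{z_j^2}{w_j}\le\frac{E_{j-1}}{\sqrt{Ns_j}}\le\frac{E_{j-1}}{\sqrt{N-j+1}}.
\]
Therefore $E_N\le E_i\prod_{l=1}^{N}(1+l^{-1/2})\le e^{4\sqrt N}$. It follows that
$\|z\|^2\le w(1/N)E_N\le\sqrt N\,e^{4\sqrt N}$. Summing over the rows gives
$\|R^{-1}\|\le N^{3/4}e^{2\sqrt N}$. Since $\|R\|\le\sqrt N$, the first statement follows.

Now let $A$ maximize the determinant, and write $\V=\V(A,\Lambda)$. By Cramer's rule, every entry of
$\V^{-T}\bpsi_\Lambda(y)$ has modulus at most one for $y\in\Gamma$. Hence
\[
 \|\V^{-1}\|_F^2=\int\|\V^{-T}\bpsi_\Lambda\|^2K_\Lambda\,d\rho\le N^2,
\]
and $\kappa(\V)\le N^{3/2}$. \qed

\end{document}
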